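\documentclass[onecolumn,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\Ht}{\mathcal{H}_2}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Mean-square stabilization under overlap-colored multiplicative noise: the range of the small gain theorem and an optimal transport limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far the second-order theory of mean-square stabilization reaches when the multiplicative noise is colored. The noise is a scalar random impulse response, generated as a finite moving average of i.i.d.\ innovations. Its covariance has a realization for which stability never depends on the law of the innovations if and only if gains are correlated only when their samples are in transit together. Such overlap-colored noise is described by a mean system and a kernel in two frequencies. For single-input plants without poles or zeros on the unit circle, the exact limit of stabilization by linear time-invariant output feedback follows from two coupled spectral factorizations, with a passage to the limit if the kernel has zeros. With one unstable pole, this limit is an entropic optimal transport value whose marginals are the Poisson measure of the pole. For a first-order plant and a strictly positive kernel, the same limit holds in the minimax sense for all causal state feedback: beyond it, some Gaussian noise with the same mean system and kernel defeats every controller. The results are applied to colored fading and bursty erasures whose correlation time is short relative to the channel delay.
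\end{abstract}

\section{Introduction}

Fading, packet loss and random delay all enter a feedback loop as multiplicative noise. When the noise is independent and identically distributed (i.i.d.), its mean and variance decide mean-square stability through the small gain theorems of \cite{WB,LS,BF}. They also decide stabilizability by linear time-invariant (LTI) feedback, through formulas in the unstable poles and zeros of the plant \cite{Elia,Qi}. The distribution of the noise is never needed.

Colored noise has no comparable theory. Early work gave partial stability criteria \cite{MJ}. Exact moment equations exist for bilinear models, but they involve higher moments of the innovations \cite{Pham}. Finite-horizon control under first-order colored noise was treated in \cite{LXZ} by forward and backward stochastic difference equations. Li, Lu and Su \cite{LLS} found a colored noise for which the second-order theory survives. Their quasi-colored noise is a random impulse response in which correlated gains always act on the same input sample. A single spectral factor then replaces the standard deviation, and optimal control of minimum-phase, left-invertible plants reduces to a modified Riccati equation. Stabilizability over parallel channels of this type is studied in \cite{LLS2}. The model excludes correlation between different samples, and hence the ordinary colored gain.

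This work asks how much correlation a second-order theory can accommodate, and what replaces the spectral factor when all of it is present. We consider one scalar channel and obtain the following answers.
\begin{enumerate}[i)]
\item Among covariances of finite moving-average noises, those with a distribution-free realization are exactly those in which correlated gains have overlapping transit intervals. Otherwise, two bounded noises with identical second-order statistics can give opposite verdicts in the same loop (Theorem~\ref{T1}).
\item For this class, and for single-input plants without poles or zeros on the unit circle, the LTI stabilization limit is determined by two spectral factors coupled through a Schr\"odinger system (Theorem~\ref{T2}). Nonminimum-phase zeros are allowed. With one unstable pole the limit is an entropic optimal transport value (Theorem~\ref{T3}).
\item For a first-order plant and a strictly positive kernel, no causal state feedback, however nonlinear, can exceed this limit for every noise with the given mean system and kernel (Theorem~\ref{T4}).
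\end{enumerate}

Two earlier ideas are used. Once the noise is suitably realized, the stability test is a frequency-domain form of the loop gain operator of Bamieh and Filo \cite{BF}. The link between diagonal scalings and the spectral radius of a positive matrix is due to Friedland and Karlin \cite{FK}. Schr\"odinger systems are surveyed in \cite{CGP}, where they serve to steer distributions. We are not aware of an earlier stabilizability condition in which they appear.

Section~\ref{S2} describes the noise and settles the stability question. Section~\ref{S3} treats stabilizability. Section~\ref{S4} applies the results to networked control systems (NCSs), Section~\ref{S5} works an example, and Section~\ref{S6} concludes. The longer proofs are in the appendices.

We write $\RH$ for the proper stable real rational functions, and $\Ht$ for the real square-summable power series in $z^{-1}$. A polynomial in $z^{-1}$ is minimum phase if it has no zero in $|z|\ge1$, infinity included. We abbreviate $|G(e^{\jmath\theta})|$ to $|G(\theta)|$. The measure $d\theta$ on the circle has total mass one. The Kronecker delta is $\delta(\cdot)$.

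\section{Problem formulation}\label{S2}

The plant is
\begin{equation}\label{plant}
\begin{aligned}
x(k+1)&=Ax(k)+B_1w(k)+B_2u_d(k),\qquad x(0)=0,\\
z(k)&=C_1x(k)+Du_d(k),\qquad y(k)=C_2x(k).
\end{aligned}
\end{equation}
A controller $K$ maps $y$ to a scalar signal $u$, which reaches the plant through the noise $\Delta$:
\[
u_d(k)=\sum_{l\le k}\omega(k,l)u(l).
\]
The signals vanish for $k<0$. The input $w$ is i.i.d.\ with zero mean and unit variance, and is independent of $\Delta$. We call $[l,k]$ the \emph{transit interval} of the gain $\omega(k,l)$.

\begin{assum}\label{A1}
The noise is a finite moving average,
\[
\omega(k,l)=\mu_{k-l}+\sum_{a=1}^p\sum_{t\in\mathbb Z}F_a(k-t,l-t)\,\xi_a(t).
\]
The sequence $(\mu_i)_{i\ge0}$ and the real arrays $(F_a(k,l))_{k\ge l}$ have finite support. The innovations $\xi(t)\in\mathbb R^p$ are i.i.d.\ with zero mean and identity covariance.
\end{assum}

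\begin{defn}
The covariance of $\Delta$ has the \emph{overlap property} if
\[
\Cov\big(\omega(k,l),\omega(k',l')\big)=0\quad\text{whenever}\quad[l,k]\cap[l',k']=\emptyset .
\]
The noise is \emph{overlap-colored} if, with innovations as above,
\begin{equation}\label{form}
\omega(k,l)=\mu_{k-l}+\sum_{t=l}^{k}f_{k-t,\,t-l}^T\,\xi(t),
\end{equation}
where the vectors $f_{ij}$ vanish unless $0\le i,j\le\tau$, for some integer $\tau$.
\end{defn}

As in \cite{LLS}, let $H(z)=\sum_i\mu_iz^{-i}$ be the mean system and write $u_d=Hu+d$ with $d=\varOmega u$. Define the \emph{kernel} of $\Delta$ by
\[
S(\theta,\varphi)=\sum_{k,k',l'}\Cov\big(\omega(k,0),\omega(k',l')\big)\,e^{\jmath(k'-k)\theta-\jmath l'\varphi}.
\]
It measures the power scattered from the input frequency $\varphi$ to the output frequency $\theta$. For an overlap-colored noise, substitution of \eqref{form} gives
\[
S(\theta,\varphi)=\|F(e^{\jmath\theta},e^{\jmath\varphi})\|^2,\qquad F(z_1,z_2)=\sum_{i,j}f_{ij}z_1^{-i}z_2^{-j}.
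\]
The noise of \cite{LLS}, with i.i.d.\ responses to successive impulses, is the case where $f_{ij}=0$ for $j>0$. Its kernel does not depend on $\varphi$.

\subsection{Mean-square stability}

Let $\mathcal K_0$ be the set of proper LTI controllers that internally stabilize the loop when $\varOmega$ is removed. For $K\in\mathcal K_0$ the loop takes the form
\begin{equation}\label{loop}
u=G_{uw}w+Gd,\qquad d=\varOmega u,\qquad z=G_{zw}w+G_{zd}d,
\end{equation}
where all transfer functions are stable and $G$ is strictly proper.

\begin{defn}
The loop \eqref{loop} is mean-square stable if $\sup_k\E u(k)^2<\infty$ for every $G_{uw}\in\RH$, that is, wherever the disturbance enters.
\end{defn}

For an overlap-colored noise, define on continuous functions the positive operators
\[
(\mathcal Sf)(\theta)=\int S(\theta,\varphi)f(\varphi)\,d\varphi,\qquad \mathcal S_Gf=\mathcal S(|G|^2f),
\]
and let $\rho(G)$ be the spectral radius of $\mathcal S_G$. Since $S(-\theta,-\varphi)=S(\theta,\varphi)$, the space $\mathcal P$ of real cosine polynomials of degree at most $\tau$ is invariant. Positivity gives $\rho(G)=\lim_m\|\mathcal S_G^m1\|_\infty^{1/m}$. Thus $\rho(G)$ is also the spectral radius of the restriction to $\mathcal P$, a matrix of order $\tau+1$.

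\begin{thm}\label{T1}
Let $\Delta$ satisfy Assumption~\ref{A1}.
\begin{enumerate}[i)]
\item If $\Delta$ is overlap-colored, then, whatever the law of the innovations, the loop is mean-square stable if and only if $\rho(G)<1$. In that case
\begin{equation}\label{cost}
\lim_{k\to\infty}\E\|z(k)\|^2=\|G_{zw}\|_2^2+\int\|G_{zd}\|^2\,(I-\mathcal S_G)^{-1}\mathcal S(|G_{uw}|^2)\,d\theta .
\end{equation}
\item The covariance of $\Delta$ has the overlap property if and only if it is the covariance of an overlap-colored noise. A Gaussian noise with this property is itself overlap-colored.
\item If the covariance lacks the overlap property, there are a strictly proper $G$ with finite impulse response and two bounded symmetric laws for the innovations such that the loop is mean-square stable under one law and unstable under the other. The two noises have the same mean and covariance.
\end{enumerate}
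\end{thm}
\begin{proof}
See Appendix~\ref{AppA}.
\end{proof}

\begin{rem}
Part iii) excludes every criterion based on second-order statistics, not only the test $\rho(G)<1$. The loop it uses is a genuine one: any strictly proper $G\in\RH$ arises from the plant $z^{-1}$ and the controller $zG/(1+HG)$.
\end{rem}

\subsection{Stabilization problem}

From now on $\Delta$ is overlap-colored, unless stated otherwise. By Theorem~\ref{T1}, a mean-square stabilizing LTI controller exists if and only if
\[
\rho_*:=\inf_{K\in\mathcal K_0}\rho(G)<1 .
\]
Let $P(z)=C_2(zI-A)^{-1}B_2$. Its zeros are the common zeros of its entries.

\begin{assum}\label{A2}
The triple $(A,B_2,C_2)$ is stabilizable and detectable. The function $P$ has at least one unstable pole and has no pole or zero on the unit circle. The mean system $H$ does not vanish at any unstable pole.
\end{assum}

Let $\varTheta_p\in\RH$ be the inner function whose zeros are the unstable poles of $P$. Let $\varTheta_z\in\RH$ be the inner function whose zeros are those of $P$ in $|z|>1$, infinity included. Multiplicities are counted.

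\begin{lem}\label{L1}
Under Assumption~\ref{A2} there is $R_0\in\RH$ such that the functions $G$ produced by $K\in\mathcal K_0$ are exactly $G=\varTheta_zR$ with $R\in R_0+\varTheta_p\RH$. At each unstable pole $\lambda$, $R(\lambda)=-1/(H(\lambda)\varTheta_z(\lambda))$.
\end{lem}
\begin{proof}
Take coprime factorizations $P=N/\varTheta_p=\tilde M^{-1}\tilde N$ and stable $X,Y$ with $X\varTheta_p-YNH=1$. The Youla parametrization \cite{ZDG} gives $K=(X+Q\tilde NH)^{-1}(Y+Q\tilde M)$ with $Q$ stable. Hence $G=YN+\varTheta_pQ\tilde N$ and $1+HG\in\varTheta_p\RH$. Each of $N$ and $\tilde N$ is $\varTheta_z$ times a stable column with a stable left inverse. Take $R_0=YN/\varTheta_z$.
\end{proof}

We put $\mathcal R=R_0+\varTheta_p\Ht$. The number $\rho(R)$ is defined for every $R\in\Ht$, and $\rho(\varTheta_zR)=\rho(R)$.

\section{Mean-square stabilizability}\label{S3}

When $S$ does not depend on $\varphi$, $\rho(G)$ is a weighted $\Ht$ norm squared. For a general kernel, the controller also changes the shape of the noise spectrum. The next lemma gives the resulting optimality condition. Write $\mathcal S_R'$ for the operator $\mathcal S_R$ formed with the transposed kernel.

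\begin{lem}\label{L2}
Suppose that Assumption~\ref{A2} holds and $S>0$.
\begin{enumerate}[i)]
\item For each $R\in\mathcal R$ there are real minimum-phase polynomials $\varPhi,\varPsi$ of order at most $\tau$, unique up to scale, such that $|\varPhi|^2$ and $|\varPsi|^2$ are eigenfunctions of $\mathcal S_R$ and $\mathcal S_R'$, respectively. Both eigenvalues equal $\rho(R)$, and for $R_1\in\Ht$,
\begin{equation}\label{der}
\frac{d}{ds}\rho(R+sR_1)\Big|_{s=0}=\frac{2\rho(R)}{\|\varPhi\varPsi R\|_2^2}\int|\varPhi\varPsi|^2\,\mathrm{Re}(\bar RR_1)\,d\theta .
\end{equation}
\item The function $\rho$ attains its minimum on $\mathcal R$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{AppB}.
\end{proof}

Given real minimum-phase polynomials $\varPhi,\varPsi$ of order at most $\tau$, let $g$ be the element of least norm in $\varPhi\varPsi\mathcal R=\varPhi\varPsi R_0+\varTheta_p\Ht$. It is characterized by $g\perp\varTheta_p\Ht$, so it belongs to $\RH$. If the unstable poles $\lambda_i$ are simple, then
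\[
\|g\|_2^2=v^*\varPi^{-1}v,\qquad v_i=\frac{\varPhi(\lambda_i)\varPsi(\lambda_i)}{H(\lambda_i)\varTheta_z(\lambda_i)},\qquad \varPi_{ij}=\frac1{1-(\lambda_i\bar\lambda_j)^{-1}} .
\]
Let $d\nu_g=|g|^2d\theta/\|g\|_2^2$. We call the pair $(\varPhi,\varPsi)$ \emph{balanced} if
\begin{equation}\label{bal}
|\varPhi(\theta)|^2=\int\frac{S(\theta,\varphi)}{|\varPsi(\varphi)|^2}\,d\nu_g(\varphi),\qquad
|\varPsi(\varphi)|^2=\int\frac{S(\theta,\varphi)}{|\varPhi(\theta)|^2}\,d\nu_g(\theta).
\end{equation}
These are $2\tau+2$ scalar equations. They form the Schr\"odinger system of the kernel $S$ with both marginals equal to $\nu_g$.

\begin{thm}\label{T2}
Let the noise be overlap-colored and let Assumption~\ref{A2} hold.
\begin{enumerate}[i)]
\item If $S>0$, balanced pairs exist, and $\rho_*$ is the least value of $\|g\|_2^2$ over them. A minimizing pair gives an optimal controller, with
\begin{equation}\label{Gopt}
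G=\frac{\varTheta_z\,g}{\varPhi\varPsi}.
\end{equation}
\item If $S$ has zeros, $\rho_*$ is the limit, as $\epsilon\downarrow0$, of the values for the kernels $S+\epsilon$.
\item Suppose $S(\theta,\varphi)=a(\theta)b(\varphi)\sum_{i=1}^m e_i(\theta)e_i(\varphi)$ with real continuous functions and $a,b\ge0$. Then $\rho$ is convex on $\mathcal R$. If also $S>0$, every balanced pair is optimal.
\end{enumerate}
\end{thm}
\begin{proof}
i) For a balanced pair, $R=g/(\varPhi\varPsi)$ belongs to $R_0+\varTheta_p\RH$, so it is produced by a controller. The equations \eqref{bal} say that $|\varPhi|^2$ and $|\varPsi|^2$ are eigenfunctions of $\mathcal S_R$ and $\mathcal S_R'$ with eigenvalue $\|g\|_2^2$. Hence $\|g\|_2^2=\rho(R)\ge\rho_*$.

Conversely, let $R$ minimize $\rho$ on $\mathcal R$, so that $\rho(R)\le\rho_*$. Take $\varPhi,\varPsi$ from Lemma~\ref{L2}, scaled so that $\|\varPhi\varPsi R\|_2^2=\rho(R)$. The derivative \eqref{der} vanishes for all $R_1\in\varTheta_p\Ht$. Therefore $\varPhi\varPsi R$ is orthogonal to $\varPhi\varPsi\varTheta_p\Ht=\varTheta_p\Ht$, that is, $\varPhi\varPsi R=g$. The two eigenvalue equations are now \eqref{bal}, and $\|g\|_2^2\le\rho_*$.

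ii) For fixed $G$, the spectral radius is continuous and nondecreasing in $\epsilon$. The infima over $G$ and $\epsilon$ commute.

iii) The operator $\mathcal S_R$ has the same nonzero eigenvalues as the positive semidefinite matrix $[\int ab\,e_ie_j|R|^2d\theta]$. Thus
\[
\rho(R)=\max_{\|c\|=1}\int ab\Big(\sum_ic_ie_i\Big)^2|R|^2\,d\theta ,
\]
which is convex. By \eqref{der}, a balanced pair gives a stationary point, and hence a minimum.
\end{proof}

With one unstable pole the problem can be solved for every kernel. For real $\lambda$ with $|\lambda|>1$, let
\[
d\nu=p_\lambda\,d\theta,\qquad p_\lambda(\theta)=\frac{\lambda^2-1}{|e^{\jmath\theta}-\lambda|^2},
\]
be its Poisson measure. The Poisson--Jensen formula gives $\int\log|R|^2d\nu\ge\log R(\lambda)^2$ for $R\in\RH$, with equality if $1/R\in\RH$. In particular, $\int\log p_\lambda\,d\nu=-\log(1-\lambda^{-2})$. Define
\begin{equation}\label{OT}
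\mathcal V_\lambda(S)=\sup_\pi\ \exp\iint\pi(\theta,\varphi)\log\frac{S(\theta,\varphi)}{\pi(\theta,\varphi)}\,d\nu(\theta)\,d\nu(\varphi).
\end{equation}
The supremum is over densities $\pi\ge0$ such that $\pi\,d\nu\,d\nu$ has both marginals equal to $\nu$. Thus $-\log\mathcal V_\lambda(S)$ is the entropy-regularized cost of transporting $\nu$ to itself with the cost function $-\log S$.

\begin{lem}\label{L3}
If $f\ge0$ is bounded and $\log f$ is integrable, then
\[
\int\log\Big(\int S(\theta,\varphi)f(\varphi)\,d\nu(\varphi)\Big)d\nu(\theta)\ \ge\ \log\mathcal V_\lambda(S)+\int\log f\,d\nu .
\]
The same holds for the transposed kernel.
\end{lem}
\begin{proof}
Fix an admissible $\pi$. For almost every $\theta$, $\pi(\theta,\cdot)\,d\nu$ is a probability measure. Jensen's inequality gives $\log\int Sf\,d\nu(\varphi)\ge\int\pi\log(Sf/\pi)\,d\nu(\varphi)$. Integrate in $\theta$, use the second marginal, and take the supremum over $\pi$. Transposition does not change \eqref{OT}.
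\end{proof}

\begin{thm}\label{T3}
Let the noise be overlap-colored and let Assumption~\ref{A2} hold. Suppose $P$ has exactly one unstable pole $\lambda$, counting multiplicity. Then
\begin{equation}\label{main}
\rho_*=\frac{(1-\lambda^{-2})\,\mathcal V_\lambda(S)}{H(\lambda)^2\,\varTheta_z(\lambda)^2},
\end{equation}
and a mean-square stabilizing LTI controller exists if and only if this number is less than one. If $S>0$, then $\nu_g=\nu$, every balanced pair is optimal, and $\mathcal V_\lambda(S)=\varPhi(\lambda)^2\varPsi(\lambda)^2$.
\end{thm}
\begin{proof}
Write the right-hand side of \eqref{main} as $c\,\mathcal V_\lambda(S)$. Let $G=\varTheta_zR$ be produced by a controller, and let $r>\rho(G)$. The continuous function $f=\sum_{m\ge0}r^{-m}\mathcal S_G^m1$ satisfies $f\ge1$ and $\mathcal S_Gf\le rf$. Apply Lemma~\ref{L3} to $|R|^2f/p_\lambda$ and cancel $\int\log f\,d\nu$. This gives
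\[
\log r\ \ge\ \log\mathcal V_\lambda(S)+\int\log|R|^2d\nu+\log(1-\lambda^{-2}).
\]
Lemma~\ref{L1} and the Poisson--Jensen formula yield $r\ge c\,\mathcal V_\lambda(S)$. Hence $\rho_*\ge c\,\mathcal V_\lambda(S)$.

Suppose $S>0$ and take a balanced pair. The function $g$ is a multiple of $1/(1-\lambda^{-1}z^{-1})$, so $\nu_g=\nu$ and $\|g\|_2^2=c\,\varPhi(\lambda)^2\varPsi(\lambda)^2$. By \eqref{bal}, the density $\pi=S/(|\varPhi(\theta)|^2|\varPsi(\varphi)|^2)$ is admissible in \eqref{OT}. Its value there is $\varPhi(\lambda)^2\varPsi(\lambda)^2$. Therefore $\rho_*\le\|g\|_2^2\le c\,\mathcal V_\lambda(S)$, and equality holds throughout.

For general $S$, Theorem~\ref{T2}~ii) reduces the claim to $\lim_{\epsilon\downarrow0}\mathcal V_\lambda(S+\epsilon)\le\mathcal V_\lambda(S)$. Take a weak limit point of the optimal couplings for $S+\epsilon$. Relative entropy is weakly lower semicontinuous. So for each fixed $\epsilon'>0$, the value of the limit coupling for the kernel $S+\epsilon'$ is at least $\lim_\epsilon\mathcal V_\lambda(S+\epsilon)$. Let $\epsilon'\downarrow0$ and use monotone convergence.
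\end{proof}

\begin{rem}
If $S(\theta,\varphi)=|\varPhi(\theta)|^2$, as in \cite{LLS}, the independent coupling is optimal and \eqref{OT} becomes Szeg\H{o}'s formula for $\varPhi(\lambda)^2$. Optimal transport thus plays, for the whole class, the role that spectral factorization plays for quasi-colored noise.
\end{rem}

It remains to ask whether \eqref{main} is only a limitation of linear controllers. Consider
\begin{equation}\label{scalar}
x(k+1)=\lambda x(k)+u_d(k)+w(k),\qquad y(k)=x(k),\qquad|\lambda|>1 .
\end{equation}
Here $\varTheta_z=z^{-1}$, so $\rho_*=(\lambda^2-1)\mathcal V_\lambda(S)/H(\lambda)^2$. A \emph{causal controller} is any sequence of measurable maps $(x(0),\dots,x(k))\mapsto u(k)$. It may be designed with full knowledge of the law of $\Delta$.

\begin{thm}\label{T4}
Let $H$ and $S$ be the mean system and kernel of an overlap-colored noise, with $H(\lambda)\ne0$ and $S>0$.
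\begin{enumerate}[i)]
\item If $(\lambda^2-1)\mathcal V_\lambda(S)<H(\lambda)^2$, one LTI controller mean-square stabilizes \eqref{scalar} for every overlap-colored noise with mean system $H$ and kernel $S$.
\item If $(\lambda^2-1)\mathcal V_\lambda(S)>H(\lambda)^2$, there is a Gaussian overlap-colored noise with mean system $H$ and kernel $S$ under which every causal controller has $\sup_k\E\{x(k)^2+u(k)^2\}=\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
Part i) follows from Theorems~\ref{T1} and~\ref{T3}, since $\rho(G)$ depends only on $G$ and $S$. For part ii) see Appendix~\ref{AppC}.
\end{proof}

\begin{rem}
The noise in part ii) has a longer, but finite, impulse response. The theorem is a minimax statement. It does not assert that LTI control is optimal for each individual noise.
\end{rem}

\section{Applications to NCSs}\label{S4}

\subsection{Colored fading and bursty erasures}

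Consider the classical colored gain in a channel with delay $\tau$,
\[
u_d(k)=(\mu+\eta(k))\,u(k-\tau).
\]
Here $\eta$ is stationary with zero mean, finite variance, and covariance $r(i)$ vanishing for $|i|>q$. Then
\[
H(z)=\mu z^{-\tau},\qquad S(\theta,\varphi)=\sum_{|i|\le q}r(i)\cos i(\theta-\varphi).
\]

\begin{cor}\label{C1}
Suppose that either $\eta(k)=\sum_{i=0}^qc_i\xi(k-i)$ with $\xi$ i.i.d.\ and $\tau\ge q$, or $\eta$ is an arbitrary $q$-dependent process and $\tau\ge2q$. Let $\gamma_G(i)=\int\cos(i\theta)|G|^2d\theta$. The loop is mean-square stable if and only if the matrix
\[
\big[\,r(i)\,\gamma_G(i-j)\,\big]_{|i|,|j|\le q}
\]
has spectral radius less than one. Under Assumption~\ref{A2}, the conclusions of Theorems~\ref{T2} and~\ref{T3} hold for this channel. If in addition $r(i)\ge0$ for all $i$, LTI stabilizability is decided by linear matrix inequalities, for any number of unstable poles.
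\end{cor}
\begin{proof}
In the first case, \eqref{form} holds with $f_{i,\tau-i}=c_i$. The displayed matrix has the same nonzero eigenvalues as $\mathcal S_G$.

In the second case, $u(k)$ is a linear combination of terms $w(t)\eta(t_1)\cdots\eta(t_m)$ with $t_{a+1}-t_a\ge\tau+1>2q$. In a product of two such terms, each instant of one is within distance $q$ of at most one instant of the other. The instants therefore split into pairs and singletons separated by more than $q$, and these groups are independent. The expectation of the product depends only on $r$. So $\E u(k)^2$ is unchanged when $\eta$ is replaced by the Gaussian process with covariance $r$, which belongs to the first case.

If $r\ge0$, the test reads $[\sqrt{r(i)r(j)}\,\gamma_G(i-j)]<I$. This says that the generalized $\Ht$ norm of the column $[\sqrt{r(i)}\,z^{-(i+q)}G]_{|i|\le q}$ is less than one. Output feedback synthesis under this constraint is equivalent to linear matrix inequalities \cite{SGC}.
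\end{proof}

The second case includes erasures that occur in finitely dependent bursts.

\begin{rem}
The condition $\tau\ge q$ is sharp even for Gaussian noise. Let $\tau<q$, $r(q)\neq0$ and $G=\kappa z^{-(q-\tau)}$. The matrix above has spectral radius $\kappa^2r(0)$. With $G_{uw}=1$, the limiting variance of $u$ is $\sum_m\kappa^{2m}h_m$, where $h_m=\E\prod_{i=1}^m\eta(iq)^2$. Isserlis' formula gives $h_m=r(0)h_{m-1}+2r(q)^2h_{m-2}$. This grows at a rate larger than $r(0)$, so the test gives the wrong verdict for some $\kappa$.
\end{rem}

\subsection{Random sampling age and transmission delay}

At each instant $t$, let the transmitter send the sample $u(t-a_t)$, which arrives $b_t$ steps later. The receiver adds all arrivals. Suppose the pairs $(a_t,b_t)$ are i.i.d.\ and bounded, with any joint law. After whitening the centered indicators of $(a_t,b_t)$, the noise has the form \eqref{form}, with
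\[
H(z)=\E\,z^{-a_0-b_0},\qquad S(\theta,\varphi)=1-\big|\E\,e^{-\jmath(b_0\theta+a_0\varphi)}\big|^2 .
\]
For $a_t=0$ this is the random delay channel of \cite{LLS} with unit weights. For random $a_t$ the gains of different samples are correlated, and Theorems~\ref{T2} and~\ref{T3} still give the exact LTI limit.

\section{Numerical example}\label{S5}

Take the plant \eqref{scalar} and the moving-average channel of Corollary~\ref{C1}, with $\mu=1$, $\tau=q=1$ and $r(1)=\varrho\,r(0)$, where $|\varrho|<1/2$. Put $a=1/\lambda$ and try $\varPhi=\varPsi=\sqrt c\,(1+\beta z^{-1})$. The equations \eqref{bal} become
\[
c^2(1+\beta^2)=\frac{r(0)(1-a\beta)}{(1-\beta^2)(1+a\beta)},\qquad c^2\beta=\frac{r(1)(a-\beta)}{(1-\beta^2)(1+a\beta)} .
\]
Thus $\beta$ must solve $\beta(1-a\beta)=\varrho(1+\beta^2)(a-\beta)$. A change of sign shows that there is a root in $(-1,1)$. Theorem~\ref{T3} gives
\[
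\rho_*=\lambda^2(\lambda^2-1)\,r(0)\,\frac{(1-a\beta)(1+a\beta)^3}{1-\beta^4}.
\]
For $\lambda=2$ and $\varrho=-0.42$ we obtain $\beta=-1/3$ and $\rho_*=525\,r(0)/64$. The controller corresponding to \eqref{Gopt} is
\[
K_{\rm opt}(z)=\frac{-75}{36+30z^{-1}+z^{-2}} .
\]
For white noise the optimal controller is $K_{\rm w}(z)=-6/(2+3z^{-1})$. The critical variances are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Noise & Controller & Critical $r(0)$\\ \hline
white & $K_{\rm w}$ & $1/12\approx0.0833$\\
$\varrho=-0.42$ & $K_{\rm w}$ & $\approx0.0984$\\
$\varrho=-0.42$ & $K_{\rm opt}$ & $64/525\approx0.1219$\\ \hline
\end{tabular}
\end{center}
Designing for the color of the noise raises the tolerable variance by about $24\%$.

\section{Conclusion}\label{S6}

For a scalar finite moving-average noise, the overlap property marks the exact boundary of a distribution-free mean-square theory. Inside this boundary, and under Assumption~\ref{A2}, the LTI stabilization limit comes from a pair of coupled spectral factors. With one unstable pole it is an entropic transport value. For first-order plants and strictly positive kernels, that value is also the minimax limit over all causal controllers.

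With several unstable poles and a kernel outside the convex class of Theorem~\ref{T2}, we give no efficient method for finding the best balanced pair. Whether the minimax property extends to such plants is also left open.

\appendix
\section{Proof of Theorem~\ref{T1}}\label{AppA}

\emph{Part i).} Let $U(t)=[u(t),\dots,u(t-\tau)]^T$ and $n_i(t)=\xi(t)^T\sum_jf_{ij}u(t-j)$, so that $d(k)=\sum_in_i(k-i)$. For a symmetric matrix $X$ and an even function $s$ define
\begin{equation}\label{maps}
\begin{gathered}
\varSigma(X)_{ii'}=\sum_{j,j'}f_{ij}^Tf_{i'j'}X_{jj'},\qquad N_X(\theta)=\sum_{i,i'}\varSigma(X)_{ii'}e^{\jmath(i'-i)\theta},\\
\mathcal T(s)_{jj'}=\int e^{\jmath(j'-j)\varphi}s(\varphi)\,d\varphi .
\end{gathered}
\end{equation}
These maps preserve positivity, and $N_{\mathcal T(s)}=\mathcal Ss$.

Since $G$ is strictly proper, $U(t)$ depends only on $w$ and on $\xi(t')$ for $t'<t$. Hence the vectors $n(t)$ are orthogonal to each other and to $w$. Their covariances are $\varSigma(X(t))$, where $X(t)=\E\,U(t)U(t)^T$. Let $(\mathsf g_m)$ be the impulse response of $G$ and put $(\varGamma_m)_{ji}=\mathsf g_{m-i-j}$. Then
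\[
X(t)=X_w(t)+\sum_{m\ge1}\varGamma_m\varSigma(X(t-m))\varGamma_m^T ,
\]
where $X_w(t)$ increases to $X_w=\mathcal T(|G_{uw}|^2)$. By induction, $X(t)$ is nondecreasing. Put
\[
\mathcal L(X)=\sum_m\varGamma_m\varSigma(X)\varGamma_m^T=\mathcal T(|G|^2N_X).
\]
If $\mathcal L$ has spectral radius less than one, then $X(t)\le\sum_m\mathcal L^m(X_w)$. Conversely, suppose $X(t)$ is bounded and $G_{uw}\ne0$. The limit satisfies $X=X_w+\mathcal L(X)$ with $X_w>0$. So $\mathcal L(X)<X$, and the spectral radius is less than one.

The map $\mathcal L$ is the composition of $X\mapsto N_X$ and $f\mapsto\mathcal T(|G|^2f)$. Their composition in the other order is $\mathcal S_G$ on $\mathcal P$. Hence $\mathcal L$ has spectral radius $\rho(G)$. In the stable case, $d$ is orthogonal to $w$ and has limiting spectral density $N_X=\mathcal S(|G_{uw}|^2)+\mathcal S_GN_X$. This proves \eqref{cost}.

\medskip
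\emph{Part ii).} The form \eqref{form} clearly implies the overlap property. For the converse, take a centered Gaussian family $\tilde\omega$ with the given covariance. Let $\mathcal M_t$ be the closed span of $\{\tilde\omega(k,l):k\le t\}$. The space $\mathcal M_0\ominus\mathcal M_{-1}$ has finite dimension. Choose an orthonormal basis $\xi(0)$ of it, and shift in time to obtain $\xi(t)$. These vectors are i.i.d.\ standard Gaussian.

The variable $\tilde\omega(k,l)$ lies in $\mathcal M_k$. By the overlap property it is orthogonal to $\mathcal M_{l-1}$. It is therefore a linear combination of $\xi(l),\dots,\xi(k)$. By stationarity this expansion has the form \eqref{form}.

\medskip
\emph{Part iii).} Shift time so that every $F_a$ is supported in $[0,L]^2$. Since the overlap property fails, some array, say $F_1$, has nonzero entries at $(k,l)$ and $(k',l')$ with $k<l'$. Let $\mathsf r^T$ be the first nonzero row of $F_1$, with index $k_0$. Let $\mathsf c$ be its last nonzero column, with index $l_0$. Then $s=l_0-k_0\ge1$.

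Let $J_m=[\delta(k-l-m)]_{0\le k,l\le L}$. The choice of $k_0$ and $l_0$ gives $F_1J_sF_1=\mathsf c\,\mathsf r^T$. The column $\mathsf c$ is supported on indices at least $l_0$, so $F_1J_s\mathsf c=0$. The cross-correlation of two nonzero finite sequences is nonzero, so $\mathsf r^TJ_o\mathsf c\ne0$ for some $|o|\le L$. Put $T=3L+1$ and
\[
G(z)=\kappa\big(z^{-s}+z^{-(T+o)}\big),\qquad 0<2\kappa\sum_{a,k,l}|F_a(k,l)|<1 .
\]
If the $\xi_a(t)$ are independent random signs, the triangle inequality in $L^2$ and the bound on $\kappa$ show that the loop is mean-square stable.

Now let the $\xi_a(t)$ be independent, equal to $\pm M$ with probability $1/(2M^2)$ each, and zero otherwise. Take $G_{uw}=1$. Let $\mathcal E_m$ be the event that $\xi_1(jT)=M$ for $0\le j<m$ and that all other $\xi_a(t)$ with $-L\le t\le mT+L$ vanish. For large $M$,
\[
\Pr(\mathcal E_m)\ge(2M^2)^{-m}(1-M^{-2})^{pT(m+1)}\ge\tfrac12(4M^2)^{-m}.
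\]
Let $u_j,d_j,w_j$ be the restrictions of the signals to the window $jT+[0,L]$. On $\mathcal E_m$, and up to time $mT+L$, the signal $d$ is supported in the windows with $0\le j<m$. The first tap of $G$ connects each window only to itself, and the second only to the next. Thus
\[
u_j=v_j+\kappa J_sd_j,\qquad v_j=w_j+\kappa J_od_{j-1},\qquad d_j=MF_1u_j\quad(j<m).
\]
The two identities for $F_1$ give $d_j=(MF_1+\kappa M^2\mathsf c\,\mathsf r^T)v_j$. Hence
\[
v_{j+1}=w_{j+1}+A_Mv_j,\qquad A_M=\kappa J_o(MF_1+\kappa M^2\mathsf c\,\mathsf r^T).
\]
The trace of $A_M$ is $\kappa^2M^2\,\mathsf r^TJ_o\mathsf c+O(M)$. So its spectral radius is at least $c_0M^2$ for some $c_0>0$ and all large $M$. Since $v_0=w_0$, $u_m=v_m$, and $w$ is white and independent of $\xi$,
\[
\E\|u_m\|^2\ \ge\ \Pr(\mathcal E_m)\,(c_0M^2)^{2m}\ \ge\ \tfrac12\,(c_0^2M^2/4)^m .
\]
This is unbounded for large $M$. \qed

\section{Proof of Lemma~\ref{L2}}\label{AppB}

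We use the Perron--Frobenius theorem for cones \cite[Ch.~1]{BP}. If a linear map sends every nonzero element of a proper cone into its interior, then its spectral radius is an algebraically simple eigenvalue. The eigenvector is interior and is, up to scale, the only eigenvector in the cone.

Every $R\in\mathcal R$ is nonzero. So the theorem applies to $\mathcal S_R$ and $\mathcal S_R'$ on the cone of nonnegative elements of $\mathcal P$. By the Fej\'er--Riesz theorem, the two eigenvectors can be written as $|\varPhi|^2$ and $|\varPsi|^2$. Fubini's theorem shows that $\Lambda(f)=\int|\varPsi R|^2f\,d\theta$ is a left eigenvector of $\mathcal S_R$, with the Perron eigenvalue of $\mathcal S_R'$. Since $\Lambda(|\varPhi|^2)>0$, the two eigenvalues coincide. The derivative of this simple eigenvalue is
\[
\Lambda\big(\mathcal S(2\,\mathrm{Re}(\bar RR_1)|\varPhi|^2)\big)\big/\Lambda(|\varPhi|^2).
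\]
Using $\mathcal S_R'|\varPsi|^2=\rho(R)|\varPsi|^2$ gives \eqref{der}.

For part ii), let $R_m\in\mathcal R$ be a minimizing sequence, with $\rho(R_m)\to r$. From $\mathcal S_{R_m}1\ge\|R_m\|_2^2\min S$ we get $\rho(R_m)\ge\|R_m\|_2^2\min S$, so the sequence is bounded. Let $f_m\in\mathcal P$ be the Perron eigenvector of $\mathcal S_{R_m}$ with $\max f_m=1$. The eigenvalue equation gives $f_m\ge\min S/\max S$. Along a subsequence, $R_m\to R\in\mathcal R$ weakly and $f_m\to f>0$ uniformly. Weighted $L^2$ norms are weakly lower semicontinuous, so for each $\theta$,
\[
(\mathcal S_Rf)(\theta)\le\liminf_m(\mathcal S_{R_m}f_m)(\theta)=rf(\theta).
\]
Hence $\rho(R)\le r$. \qed

\section{Proof of Theorem~\ref{T4}~ii)}\label{AppC}

We construct a noise whose conditional covariance is a long average of past controls. Over shorter blocks it contains a Gaussian disturbance that the controller can no longer influence. Rejecting this disturbance multiplies a concave measure of the control power by almost $\rho_*$. Write $h=H(\lambda)$, so that $\rho_*=(\lambda^2-1)\mathcal V_\lambda(S)/h^2>1$.

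\medskip
\emph{Step 1: the noise.} Fix $0<\epsilon<\min S$. A strictly positive trigonometric polynomial in several variables is a finite sum of squared moduli of polynomials \cite{Dr}. Apply this to $S-\epsilon$. Since $S(-\theta,-\varphi)=S(\theta,\varphi)$, the polynomials can be replaced by those formed from the real and the imaginary parts of their coefficients. Enlarge $\tau$ if necessary, put $\epsilon_0=\epsilon/(\tau+1)$, and append the entries $\sqrt{\epsilon_0}\,z_2^{-j}$ for $0\le j\le\tau$. This gives a real polynomial vector $F$ with $\|F\|^2=S$.

Below, $C$ denotes constants depending only on $\lambda,H,F$, and $\delta_m$ denotes null sequences depending only on these data. Let $\mathbf e_0$ be the first coordinate vector. For $X\ge0$, the maps \eqref{maps} built from $F$ satisfy
\begin{equation}\label{floor}
\varSigma(X)\ge\epsilon_0(\tr X)\,\mathbf e_0\mathbf e_0^T,\qquad\epsilon_0\tr X\le N_X\le C\tr X .
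\end{equation}
Define $W(X)=\exp\int\log N_X\,d\nu$, with $W(0)=0$. By Jensen's inequality,
\begin{equation}\label{dual}
W(X)=\min\Big\{\int\chi N_X\,d\nu:\ 0<\chi\le C,\ \int\log\chi\,d\nu=0\Big\}.
\end{equation}
A minimizer is $\chi=W(X)/N_X$, or $\chi=1$ if $X=0$. Hence $W$ is concave, positively homogeneous and Lipschitz on $X\ge0$.

For a large integer $\ell$, let $\Delta_\ell$ be the Gaussian noise \eqref{form} with mean system $H$ and polynomial vector $\ell^{-1}[z_2^{-m}F]_{0\le m<\ell^2}$. Its kernel is $S$. We have $d(k)=\sum_{i=0}^\tau n_i(k-i)$, where, given the past, $n(t)$ is centered Gaussian with covariance $\varSigma(\bar X(t))$ and
\[
\bar X(t)=\ell^{-2}\sum_{m=0}^{\ell^2-1}U(t-m)U(t-m)^T .
\]
Suppose some causal controller keeps $\E\{x(k)^2+u(k)^2\}$ bounded under $\Delta_\ell$.

\medskip
\emph{Step 2: blocks.} For a random sequence $a$ that is bounded in $L^1$, let $\av a$ be the limit of $T^{-1}\sum_{0\le k<T}\E\,a(k)$ along a fixed free ultrafilter. This functional is linear, positive and shift invariant. Put $\sigma^2=\av{u^2}$.

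Partition time into blocks $I_b$ of $\ell$ consecutive instants. By averaging over the $\ell$ possible partitions, we can choose one for which the $\tau$ instants on each side of the block boundaries contribute at most $2\tau\sigma^2/\ell$ to $\av{u^2}$. A quantity attached to a block is regarded as constant on that block. Define
\[
X_b=\frac1\ell\sum_{k\in I_b}U(k)U(k)^T,\qquad Y_b=\frac1\ell\sum_{i=1}^{\ell-1}X_{b-i},\qquad\gamma=W(Y_b)^{1/2}.
\]
Concavity and \eqref{floor} give
\begin{equation}\label{conc}
(1-\ell^{-1})\av{W(X_b)}\le\av{\gamma^2}\le C\sigma^2,\qquad\av{W(X_b)}\ge\epsilon\sigma^2 .
\end{equation}
For $t\in I_b$ we have $\bar X(t)\ge Y_b$. Without changing the law of $(x,u)$, we may therefore take $n(t)=n'(t)+n''(t)$, where
\[
n'(t)=\varSigma(Y_b)^{1/2}\xi'(t),\qquad n''(t)=\varSigma(\bar X(t)-Y_b)^{1/2}\xi''(t),
\]
and $\xi',\xi''$ are independent standard Gaussian white sequences, independent of $w$. Put $d'_b(k)=\sum_{t\in I_b}n'_{k-t}(t)$.

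For $k\in I_b$, let $\mathcal G_k$ be generated by $w(t)$, $\xi''(t)$ and $d_b'(t)$ for $t<k$, together with all $\xi'(t)$ of earlier blocks. This is a filtration, and $x(k)$ and $u(k)$ are $\mathcal G_k$-measurable.

\medskip
\emph{Step 3: the unstable mode.} Add to the state the discounted inputs that are still in transit:
\[
\zeta^\circ(k)=x(k)+\sum_{t<k}\ \sum_{i\ge k-t}\lambda^{k-t-i-1}\big(\mu_iu(t)+n_i(t)\big).
\]
Then $\zeta^\circ(k+1)=\lambda\zeta^\circ(k)+hu(k)+w(k)+\sum_i\lambda^{-i}n_i(k)$. Consequently $\zeta(k)=\E\{\zeta^\circ(k)\,|\,\mathcal G_k\}$ satisfies
\begin{equation}\label{zeta}
\zeta(k+1)=\lambda\zeta(k)+hu(k)+\iota(k),\qquad\E\{\iota(k)\,|\,\mathcal G_k\}=0 .
\end{equation}
Since $\zeta$ is bounded in $L^2$, solving forward gives $\zeta(k)=-h\sum_{j\ge0}\lambda^{-j-1}\E\{u(k+j)\,|\,\mathcal G_k\}$. Therefore
\begin{equation}\label{energy}
\av{\zeta^2}+\av{\iota^2}\le C\sigma^2 .
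\end{equation}
The increment $\iota(k)$ contains the independent term $w(k)$, so $\sigma^2>0$.

Fix a block $I_b=[k_0,k_1)$. All error terms below carry a factor $\gamma$, so we may work on the $\mathcal G_{k_0}$-measurable event $Y_b\ne0$. Given $\mathcal G_{k_0}$, the sequence $d_b'$ is Gaussian. Let $e(k)$, $k\in I_b$, be its normalized innovations, and put $e=0$ outside $I_b$. Then
\[
\iota(k)=\gamma_ke(k)+\iota'(k),\qquad\gamma_k=\sum_{m=0}^\tau\lambda^{-m}\,\E\{d_b'(k+m)e(k)\,|\,\mathcal G_{k_0}\}.
\]
The remainder $\iota'(k)$ consists of $w(k)$, a term linear in $\xi''(k)$ and, at $k=k_1-1$, the estimation error revealed at the end of the block. Thus $e(k)$ is standard Gaussian and independent of $\mathcal G_k$ and $\iota'(k)$ jointly.

By \eqref{floor}, $d_b'$ has on $I_b$ the law of the output of a shift register, started at rest and observed in independent white noise of variance $\epsilon_0\tr Y_b$. For such a stable system, the Kalman error covariance increases to the stabilizing solution of the algebraic Riccati equation \cite{AM}. That solution is continuous in $Y_b$, so by Dini's theorem the convergence is uniform on $\tr Y_b=1$. In steady state, the covariances in $\gamma_k$ are the coefficients of the minimum-phase factor of $N_{Y_b}$, whose value at $\lambda$ is $\gamma$. By homogeneity,
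\begin{equation}\label{gam}
|\gamma_k-\gamma|\le\delta_{k-k_0}\,\gamma .
\end{equation}

\medskip
\emph{Step 4: a test signal.} Let $v(k)=\sum_{m\ge1}\lambda^{-m}e(k-m)$, so that $\lambda v(k+1)=v(k)+e(k)$. Summation by parts in \eqref{zeta}, with all sums over $I_b$, gives
\begin{align*}
h\sum u(k)v(k)={}&-\sum\gamma_ke(k)^2-\sum e(k)\big(\lambda\zeta(k)+hu(k)+\iota'(k)\big)\\
&-\sum v(k)\iota(k)+\lambda v(k_1)\zeta(k_1).
\end{align*}
Multiply by $\gamma/\ell$. We bound the average absolute value of each resulting error, using \eqref{conc}, \eqref{energy} and the Cauchy--Schwarz inequality.
\begin{enumerate}[a)]
\item By \eqref{gam} and the law of large numbers, the first term differs from $-\gamma^2$ by at most $\delta_\ell\sigma^2$.
\item The second sum has orthogonal increments with second moments at most $\E\zeta(k+1)^2$. It contributes at most $C\ell^{-1/2}\sigma^2$.
\item The third sum is a martingale. The Gaussian fourth moments give $\E\{\max_{I_b}v^2\,|\,\mathcal G_{k_0}\}\le C\ell^{1/2}$. By the Burkholder--Davis--Gundy inequality,
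\[
\E\Big|\gamma\sum v\iota\Big|\le C\,\E\Big\{\gamma\max_{I_b}|v|\Big(\sum\iota^2\Big)^{1/2}\Big\}\le C\ell^{1/4}(\E\gamma^2)^{1/2}\Big(\sum\E\iota^2\Big)^{1/2}.
\]
It contributes at most $C\ell^{-1/4}\sigma^2$.
\item We have $\E\{\gamma^2v(k_1)^2\}\le C\,\E\gamma^2$ and $\E\zeta(k_1)^2\le\sum\E\zeta(k+1)^2$. So the last term contributes at most $C\ell^{-1/2}\sigma^2$.
\end{enumerate}
For $i\ge0$, the sum $\sum u(k)e(k+i)$ also has orthogonal increments and obeys the bound in b). Finally, let $\|v\|^2$ be the sum of $v(k)^2$ over all $k\in\mathbb Z$. Then $\|v\|^2/\ell$ has conditional mean $1/(\lambda^2-1)$ and conditional variance at most $C/\ell$. Hence the quantity
\[
\mathcal D_b=\gamma\Big|\frac1\ell\sum uv+\frac\gamma h\Big|+\frac\gamma\ell\sum_{i=0}^{\tau-1}\Big|\sum u(k)e(k+i)\Big|+\gamma^2\Big|\frac{\|v\|^2}\ell-\frac1{\lambda^2-1}\Big|
\]
satisfies $\av{\mathcal D_b}\le\delta_\ell\sigma^2$.

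\medskip
\emph{Step 5: the control power in a block.} Let $u_b$ equal $u$ on $I_b$ and zero elsewhere, and let $s_b(\varphi)=\ell^{-1}|\sum u_b(k)e^{-\jmath k\varphi}|^2$. The matrices $X_b$ and $\mathcal T(s_b)$ differ only in terms that involve the instants near the block boundaries. By the choice of partition and the Lipschitz property,
\begin{equation}\label{edge}
\av{|W(X_b)-W(\mathcal T(s_b))|}\le C\sigma^2/\ell .
\end{equation}
Let $\chi$ be the minimizer in \eqref{dual} for $X=\mathcal T(s_b)$. Factor
\[
\int\chi(\theta)S(\theta,\varphi)\,d\nu(\theta)=|\psi(\varphi)|^2,
\]
with $\psi$ real, minimum phase and of order at most $\tau$. The polynomial $\psi$ is random, but its coefficients are bounded by $C$. Lemma~\ref{L3} gives $\psi(\lambda)^2\ge\mathcal V_\lambda(S)$. By Parseval's identity, for any real $\alpha$,
\[
W(\mathcal T(s_b))=\frac1\ell\|\psi*u_b\|^2\ \ge\ \frac{2\alpha}\ell\sum_{k\in I_b}u(k)\sum_{j=0}^\tau\psi_jv(k+j)-\frac{\alpha^2}\ell\|v\|^2 .
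\]
Insert $v(k+j)=\lambda^{-j}v(k)+\sum_{i=0}^{j-1}\lambda^{i-j}e(k+i)$, and choose $\alpha=-(\lambda^2-1)\psi(\lambda)\gamma/h$. We obtain, on every sample path,
\[
W(\mathcal T(s_b))\ \ge\ \frac{(\lambda^2-1)\psi(\lambda)^2}{h^2}\,\gamma^2-C\mathcal D_b\ \ge\ \rho_*\gamma^2-C\mathcal D_b .
\]
Averaging, and using \eqref{conc} and \eqref{edge}, gives
\[
\big(\rho_*(1-\ell^{-1})-1\big)\av{W(X_b)}\le\delta_\ell\,\sigma^2,\qquad\av{W(X_b)}\ge\epsilon\sigma^2>0 .
\]
The sequence $\delta_\ell$ does not depend on the controller, and $\rho_*>1$. For all large $\ell$ these inequalities are incompatible, so no causal controller keeps the second moments bounded under $\Delta_\ell$. \qed

\end{document}
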